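# One Matrix Game with Linearly Many Actions can Approximate Every Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms that interact through a game need not settle at an equilibrium. Andrade, Frongillo and Piliouras showed that replicator dynamics can follow any $C^1$ flow on an $n$-dimensional simplex to accuracy $\epsilon$ for time $T$. Their game is built for the given flow, and its size is not bounded in terms of $n$. We show that the game can be fixed in advance. For each $n$ we construct one matrix game, with $O(n)$ actions and payoffs in $\{-1,0,1\}$, that serves for all flows, accuracies and horizons. Only the initial condition and a constant learning rate vary. The approximation is also stronger: for every $r$, a $C^r$-dense set of vector fields occurs exactly on invariant submanifolds of this game. As an application, a single game contains every structurally stable flow on every closed $n$-manifold. The number of actions is optimal up to a constant factor.

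## 1. Introduction

Multi-agent learning is commonly modelled by letting no-regret algorithms play a game. The basic example is replicator dynamics, the continuous-time form of multiplicative weights. Its regret is bounded in every game (Mertikopoulos et al., 2018), but this says little about its trajectories. Andrade et al. (2021) proved that for every $C^1$ flow on an $n$-dimensional simplex, and all $\epsilon,T>0$, replicator dynamics in some matrix game follows that flow to within $\epsilon$ until time $T$.

Their construction approximates the target by a polynomial vector field, spends an action on each monomial, and writes the coefficients into the payoffs. A complicated flow therefore comes from a large and complicated game. This leaves a natural question: *does fixing the game, or even just its size, limit the dynamics that learning can display in dimension $n$?*

We show that the approximation theorem survives both restrictions.

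**Informal Main Theorem.** *There is one win–lose–draw game with $O(n)$ actions whose replicator dynamics contains, up to the choice of a time unit, an arbitrarily small $C^r$ perturbation of every $n$-dimensional flow, for every $r$.*

This strengthens the main theorem of Andrade et al. (2021) in three ways. The payoff matrix depends only on $n$. Its size has the smallest possible order. Finally, the error is measured in the $C^r$ norm of vector fields, so stable features such as hyperbolic attractors are reproduced for all time.

We fix notation in §2 and state the theorem in §3. In §4 we treat flows on manifolds, and in §5 we show that several features of the statement cannot be improved. The longer proofs are in Appendix A.

### 1.1. Related Work

The realization of prescribed dynamics in population models goes back to Smale (1976). Kozlov and Vakulenko (2013) realize structurally stable dynamics in Lotka–Volterra systems with sufficiently many species. Torres de Lizaur (2022) embeds a $C^r$-small perturbation of any flow on a closed manifold in a quadratic ODE, and then in the Euler equations. Our conclusion has the same form as his. In these works, as in Andrade et al. (2021), the host system is chosen after the target. Andrade et al. (2023) give a fixed game that is Turing complete, which concerns the simulation of computations rather than the embedding of flows. Like them, we pass from polynomial equations to games by the transformations of Brenig and Goriely (1989) and Hofbauer and Sigmund (1998, Theorem 7.5.1).

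A second line of work approximates all continuous functions using one differential equation or one formula (Rubel, 1981; Boshernitzan, 1986; Laczkovich and Ruzsa, 2000; Bournez and Pouly, 2020). There are similar results for neural networks of fixed size, in the uniform norm (Yarotsky, 2021) and in Sobolev norms (Li et al., 2026). We borrow two devices from this literature: storing a table of values in one frequency by Kronecker's theorem, and reading the table with a sharply peaked periodic kernel. Approximating the vector field by such a formula in the original coordinates cannot give our theorem, because the size of the game would have to grow with $r$ (Proposition 1).

A third line studies universal maps, whose renormalized iterates on small discs approximate all diffeomorphisms of a ball (Bonatti and Díaz, 2003; Turaev, 2015), and flows having such return maps (Berger et al., 2023). Here we embed whole flows, including their rest points and their time parametrization.

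Our main analytic tool is classical higher-order averaging (Sanders et al., 2007). The new step is to take the fast phases to be functions of the simulated state. We show that two such phases suffice away from the rest points, and that the rest points can be handled by $O(n)$ tables. The second phase is constructed by an argument of Duistermaat and Hörmander (1972, §6.4).

## 2. Preliminaries

### 2.1. Matrix Games and Replicator Dynamics

A symmetric matrix game with $m$ actions is given by $A\in\mathbb R^{m\times m}$. Its mixed strategies form the simplex $\Delta^m\subset\mathbb R^m$. *Replicator dynamics* (RD) is the flow $\Theta_A$ of the vector field
$$R_A(p)_i=p_i\big((Ap)_i-p^\top Ap\big).$$
RD with *learning rate* $\eta>0$ is the flow $t\mapsto\Theta_A^{\eta t}$ of $\eta R_A=R_{\eta A}$. Its orbits do not depend on $\eta$.

For $m\ge n+2$ we read a point of $\mathbb R^n$ from a fully mixed strategy by the fixed map
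$$\Pi(p)=\Big(\frac{p_j-p_{n+1}}{p_{n+2}}\Big)_{j=1}^n .$$

### 2.2. Dynamical Systems Theory

Smooth means $C^\infty$. A *convex body* is a compact convex set with nonempty interior, and a $C^r$ map on it is the restriction of a $C^r$ map on a neighbourhood. We write $\Phi_V$ for the flow of a vector field $V$, and $Vu$ for the derivative of a function $u$ along $V$. For a diffeomorphism $H$ we put $H_*V=(DH\,V)\circ H^{-1}$.

An embedding $f$ *carries* $W$ to $Y$ if $Df\,W=Y\circ f$. In that case $f\circ\Phi_W^t=\Phi_Y^t\circ f$ for as long as the orbit of $W$ stays in the domain of $f$.

We use three classical results.

**Kronecker's theorem.** If $\rho_1,\dots,\rho_J$ are linearly independent over $\mathbb Q$, then the vectors $(\cos\gamma\rho_k)_{k\le J}$, $\gamma\in\mathbb R$, are dense in $[-1,1]^J$.

**Linearization** (Sternberg, 1958). Suppose the eigenvalues of a smooth vector field at a zero satisfy no resonance $\lambda_i=\sum_jk_j\lambda_j$ with integers $k_j\ge0$ and $\sum_j k_j\ge2$. Then the field is smoothly conjugate to its linear part near that zero.

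**Persistence** (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1). Let $r\ge1$. Let $M$ be a smooth compact submanifold without boundary, invariant under a smooth field $Z$. Suppose there are $c>0$ and $0\le r\alpha<\beta$ such that the linearized flow along $M$ has norm at most $ce^{\alpha|t|}$ on $TM$ for all $t$, and at most $ce^{-\beta t}$ on the normal (quotient) bundle for $t\ge0$. Then every $C^r$ field $Z'$ sufficiently $C^r$-close to $Z$ near $M$ is tangent to the image of a $C^r$ section $\iota$ of a fixed tubular neighbourhood. As $Z'\to Z$ in $C^r$, the section tends to the zero section in $C^r$.

If $\mathrm{pr}$ is the tubular projection, it follows that $\iota$ carries the $C^r$ field $W=D\mathrm{pr}\,(Z'\circ\iota)$ to $Z'$, and that $W\to Z|_M$ in $C^r$.

### 2.3. Polynomial Schemes

A *scheme* is a list $P=(P_1,\dots,P_q)$ of polynomials in $q$ variables, each written as a sum of monomials with coefficients $\pm1$. Monomials may be repeated. The *size* of $P$ is $q$ plus the total number of monomials, and its *degree* is their largest degree.

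A smooth field $Y$ on $\mathbb R^d$ is an *instance* of $P$ if there are smooth functions $u_1,\dots,u_q$ on $\mathbb R^d$, the first $d$ being the coordinates, such that
$$Yu_i=P_i(u_1,\dots,u_q)\qquad\text{for all }i.$$
A variable with $P_i=0$ can hold any real constant, so one scheme can have a large family of instances.

## 3. Main Result: Universality of a Single Matrix Game

We first recall the notion of approximation used by Andrade et al. (2021).

**Definition 1.** A flow $\Psi$ on $X$ is *$(\epsilon,T)$-approximately embedded* in a flow $\Theta$ if there are a diffeomorphism $g$ from $X$ onto a set $X'$ of $\|\cdot\|_\infty$-diameter one, and a diffeomorphism $f$ from $\operatorname{relint}X'$ onto a subset of the state space of $\Theta$, such that
$$\|g(\Psi^t(g^{-1}(y)))-f^{-1}(\Theta^t(f(y)))\|_\infty<\epsilon\qquad(y\in\operatorname{relint}X',\ 0\le t\le T).$$

Our main theorem gives a stronger conclusion, from which we recover this one in Corollary 1.

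**Theorem 1.** *There is an absolute constant $C$, and for each $n\ge1$ a matrix $A_n\in\{-1,0,1\}^{m\times m}$ with $m\le Cn$, with the following property. Let $X\subset\mathbb R^n$ be a convex body, $r\ge1$ an integer, $V$ a $C^r$ vector field on $X$, and $\delta>0$. For every sufficiently large $\eta$ there are a $C^r$ vector field $W$ on $X$ and a $C^r$ embedding $f:X\to\operatorname{relint}\Delta^m$ such that:*

*(i) $\|W-V\|_{C^r(X)}<\delta$;*

*(ii) $f$ carries $W$ to $\eta R_{A_n}$;*

*(iii) $|\Pi(f(x))-x|<\delta$ for all $x\in X$.*

By (iii), the simulated state can be observed through a map that does not depend on the target.

Theorem 1 follows from Theorems 2 and 3. We state them, describe their proofs, and then combine them.

**Theorem 2.** *For each $n$ there is a scheme $P^{(n)}$ of size $O(n)$ and degree $O(1)$, with absolute implied constants, that has the following property. For all $X,r,V,\delta$ as in Theorem 1, there are an instance $Y$ of $P^{(n)}$ on $\mathbb R^{n+4}$, a $C^r$ field $W$ on $X$, and a $C^r$ embedding $\iota:X\to\mathbb R^{n+4}$ such that:*

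*(i) $\|W-V\|_{C^r(X)}<\delta$;*

*(ii) $\iota$ carries $W$ to $Y$;*

*(iii) the vector of the first $n$ coordinates of $\iota(x)$ is within $\delta$ of $x$, for all $x\in X$.*

Any vector field is close to a sum of fields $a\,e^{b\cdot x}$. The sum may be very long, but each term involves only $O(n)$ numbers. We therefore apply the terms one after another in rapid rotation, so that their average drives the system.

The rotation needs a clock. To obtain an invariant manifold of dimension exactly $n$, the clock must be a function of $x$ on that manifold. Any such function stalls somewhere on each periodic orbit. We use two clocks, chosen so that both stall only at the zeros of $V$. The clocks and their speeds are the four extra coordinates.

Near each zero, a change of coordinates makes the field affine with a tridiagonal matrix. Its $O(n)$ coefficients are read from tables, with the first clock as the address. The full proof is in Appendix A.1.

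**Theorem 3.** *Let $P$ be a scheme with at least $n$ variables, of size $S$ and degree at most $\ell$, where $\ell\ge1$. There is a matrix $A\in\{-1,0,1\}^{m\times m}$ with $m\le\ell\,2^{\ell+2}S$ that has the following property. For every instance $Y$ of $P$ on $\mathbb R^d$, $d\ge n$, and every bounded open $\Omega\subset\mathbb R^d$, there are a smooth function $\Sigma>0$ on $\Omega$ and smooth embeddings $F_\eta:\Omega\to\operatorname{relint}\Delta^m$, $\eta>0$, such that:*

*(i) $F_\eta$ carries $\frac{\eta}{\eta+\Sigma}\,Y$ to $\eta R_A$;*

*(ii) $\Pi(F_\eta(z))=(z_1,\dots,z_n)$.*

The proof follows the usual route through Lotka–Volterra equations, with one action per monomial. The real parameters of the instance are variables of the scheme, so they end up in the initial condition. The passage from Lotka–Volterra equations to RD changes the speed along orbits by a factor that depends on the state. We make this factor nearly constant by placing most of the probability on one inert action. Details are in Appendix A.2.

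*Proof of Theorem 1.* Let $A_n$ be the matrix that Theorem 3 assigns to $P^{(n)}$. Theorem 2 with tolerance $\delta/2$ gives $Y$, $\iota$ and a field $W_0$. Apply Theorem 3 with $\Omega\supset\iota(X)$, and put
$$f=F_\eta\circ\iota,\qquad W=\frac{\eta}{\eta+\Sigma\circ\iota}\,W_0 .$$
Then (ii) and (iii) hold for every $\eta$. Since $W\to W_0$ in $C^r(X)$ as $\eta\to\infty$, (i) holds for all large $\eta$. ∎

**Corollary 1.** *Let $\Psi$ be the flow of a $C^1$ vector field that leaves an $n$-dimensional simplex $X\subset\mathbb R^n$ forward invariant, and let $\epsilon,T>0$. Then $\Psi$ is $(\epsilon,T)$-approximately embedded in RD on $A_n$ with any sufficiently large learning rate.*

*Proof.* After a dilation, $X$ has diameter one. Let $V$ generate $\Psi$, let $L$ be its Lipschitz constant for $\|\cdot\|_\infty$, and fix an interior point $x^\circ$. For $\delta>0$, the field $V+\delta(x^\circ-x)$ points strictly inward along every facet. Apply Theorem 1 to this field, with a tolerance so small that $W$ also points strictly inward and $\|W-V\|_\infty\le2\delta$.

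The interior of $X$ is then forward invariant under $W$. On it, $f^{-1}\circ\Theta_{A_n}^{\eta t}\circ f=\Phi_W^t$ for all $t\ge0$. By Grönwall's inequality, $\|\Phi_W^t(x)-\Psi^t(x)\|_\infty\le2\delta Te^{LT}$ for $t\le T$. Take $\delta$ small. ∎

## 4. A Game Containing All Stable Flows

A $C^1$ vector field on a closed manifold is *structurally stable* if every $C^1$-close field is orbit equivalent to it, meaning that a homeomorphism matches their oriented orbits. For such fields the error, the horizon and the learning rate all disappear from the conclusion.

**Corollary 2.** *Let $M$ be a smooth closed manifold of dimension at most $n$, let $V$ be a $C^r$ field on $M$ with $r\ge1$, and let $\delta>0$. For all large $\eta$, some $C^r$ field $W$ with $\|W-V\|_{C^r}<\delta$ is carried to $\eta R_{A_{2n}}$ by a $C^r$ embedding of $M$. In particular, every structurally stable field on $M$ is orbit equivalent to RD on $A_{2n}$ restricted to an invariant manifold of fully mixed strategies.*

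*Proof.* We reduce to Euclidean space as in Torres de Lizaur (2022, §4). We may assume that $V$ is smooth and, by Whitney's theorem, that $M\subset\mathbb R^{2n}$. Extend $V$ to a smooth field $\tilde V$ on $\mathbb R^{2n}$. Let $Z$ be a smooth field equal near $M$ to
$$\tilde V(x)-\lambda\,(x-\mathrm{pr}(x)),$$
where $\mathrm{pr}$ is the nearest-point projection. The added term leaves the flow on $M$ unchanged and multiplies the linearized flow on the normal bundle by $e^{-\lambda t}$. So the persistence theorem applies when $\lambda$ is large.

Apply Theorem 1 to $Z$ on a ball with $M$ in its interior. This gives a field $Z'$, as close to $Z$ as we wish, that is carried to $\eta R_{A_{2n}}$. Persistence gives a field $W$ on $M$, close to $V$, that is carried to $Z'$. Compose the two embeddings. The last assertion follows because orbits do not depend on $\eta$. ∎

For example, every Anosov flow and every Morse–Smale flow on every closed three-manifold is present, up to orbit equivalence, in the one game $A_6$.

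## 5. Discussion

### 5.1. What Cannot Be Improved

Call $A\in\mathbb R^{m\times m}$ *$(n,r)$-universal* if, for every smooth field $V$ on the closed unit ball of $\mathbb R^n$ and every $\delta>0$, some $\eta,W,f$ satisfy (i) and (ii) of Theorem 1 with $A$ in place of $A_n$.

**Proposition 1.** *Let $A\in\mathbb R^{m\times m}$ be $(n,r)$-universal, with $r\ge1$.*

*(a) Then $m\ge2n$, and no bounded set of learning rates suffices for all $V$.*

*(b) Suppose $f$ can always be chosen with $\Pi'\circ f=\mathrm{id}$, for one rational map $\Pi'$ without poles in $\operatorname{relint}\Delta^m$. Then $m\ge(r+2)n$.*

The proof is in Appendix A.3. By (a) and Theorem 1, the least size of an $(n,r)$-universal game has order $n$, uniformly in $r$. By (b), the small displacement allowed in Theorem 1(iii) is necessary if one game is to serve for every $r$.

### 5.2. Where the Complexity Resides

The target flow is encoded in the initial strategy. Restricting a game to few actions and simple payoffs therefore does not by itself make learning in it simple.

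The encoding is delicate. As in Andrade et al. (2021), the invariant manifolds have measure zero, and we do not claim that they attract nearby strategies. We give no bound on the learning rate or on the precision needed in the initial condition. The constant $C$ can be computed from the proof but is large, and we have not tried to optimize it.

## A. Proofs

### A.1. Proof of Theorem 2

Put $d=n+4$ and write $z=(x,\tau,\omega)\in\mathbb R^n\times\mathbb R^2\times\mathbb R^2$. Call a vector *vertical* if both of its $\tau$-components vanish. Convergence in $C^\infty$ means locally uniform convergence of all derivatives.

#### The scheme

A *base field* $Y_0$ has the form
$$
\begin{aligned}
\dot x_j&=g_{j0}+g_{j1}x_{j-1}+g_{j2}x_j+g_{j3}x_{j+1},\qquad \dot\tau=\omega,\\
\dot\omega_1&=-2\lambda\omega_1-\lambda^2\tau_1+g_{00}+\sum_{j=1}^n\big(g_{j4}x_j+g_{j5}x_j^2\big),\\
\dot\omega_2&=-2\lambda\omega_2-\lambda^2\tau_2,
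\end{aligned}\tag{1}
$$
where $x_0=x_{n+1}=0$. Each of the $6n+1$ coefficients $g_\bullet$ is a function of $\tau_1$ with its own parameter $\gamma_\bullet$:
$$g_\bullet=c_0\cos\big(\gamma_\bullet\,\sigma(\tau_1)\big),\qquad \sigma(s)=\exp\Big(\mu_0\int_0^se^{-\kappa_0\cos t}\,dt\Big).$$

A *forcing* is a map, $2\pi$-periodic in $\theta$, of the form
$$G(z,\theta)=\mu\,e^{\kappa\cos J\theta}\,e^{b(\theta)\cdot z}\,a(\theta).$$
Here $J$ is a positive integer and $a(\theta)\in\mathbb R^d$ is vertical. The remaining components of $a$, and all components of $b$, are
$$a_j(\theta)=c\cos(\alpha_j\rho(\theta)),\qquad b_j(\theta)=c\cos(\beta_j\rho(\theta)),\qquad\text{where }\rho(\theta)=e^{\zeta\cos(\theta-1)}.$$
A bar denotes the mean over $\theta$.

Let $\chi$ be the smooth function equal to $e^{-1/s}$ for $s>0$ and to $0$ for $s\le0$. Let $\mathcal F$ be the family of all fields
$$Y(z)=Y_0(z)+\sum_{i=1}^2\chi(\omega_i^2+\nu)\,G(z,N_i\tau_i),\qquad \nu,N_1,N_2>0,\tag{2}$$
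where all other unspecified parameters are arbitrary real numbers.

**Lemma 1.** *All members of $\mathcal F$ are instances of one scheme $P^{(n)}$ of size $O(n)$ and degree $O(1)$.*

*Proof.* Consider the $O(n)$ functions of one variable
$$g_\bullet(s),\qquad b_{ij}(s)=b_j(N_is),\qquad a_{ij}(s)=\mu e^{\kappa\cos JN_is}a_j(N_is).$$
For each, list its parameters and subexpressions, together with the sine that matches each cosine. For $g_\bullet$, for instance, the list
$$c_0,\ \gamma_\bullet,\ \mu_0,\ \kappa_0,\ \cos s,\ \sin s,\ e^{-\kappa_0\cos s},\ \sigma,\ \cos\gamma_\bullet\sigma,\ \sin\gamma_\bullet\sigma,\ g_\bullet$$
suffices. By the chain rule, the derivative of each entry is an integer polynomial in the entries of its list. These polynomials depend only on which of the three formulas is being differentiated.

Evaluate the lists for $g_\bullet$ at $s=\tau_1$, and those for $a_{ij},b_{ij}$ at $s=\tau_i$. Since $Y\tau_i=\omega_i$, the derivative of each entry along $Y$ has $O(1)$ monomials of degree $O(1)$.

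Now add the coordinates $z_j$, the constant $\lambda$, and the four functions
$$I_i=\frac1{\omega_i^2+\nu},\qquad E_i=\exp\Big(-I_i+\sum_jb_{ij}z_j\Big)\qquad(i=1,2).$$
Their derivatives are $Y\lambda=0$ and
$$
\begin{aligned}
Yz_j&=Y_0z_j+a_{1j}E_1+a_{2j}E_2,\\
YI_i&=-2I_i^2\,\omega_i\,Y\omega_i,\\
YE_i&=E_i\Big(-YI_i+\sum_j\big(z_j\,Yb_{ij}+b_{ij}\,Yz_j\big)\Big).
\end{aligned}
$$
By (1), the expressions $Yz_j$ have $O(n)$ monomials in total. After substitution, each of the four expressions $YI_i$, $YE_i$ therefore has $O(n)$ monomials. All degrees are bounded. ∎

#### Limits of the family

For a family $\mathcal G$ of smooth fields on $\mathbb R^d$, let $\operatorname{cl}\mathcal G$ consist of the smooth fields $Z$ with the following property. For every compact $K$, every $r$ and every $\delta>0$, there are $Y\in\mathcal G$ and a smooth diffeomorphism $H$ of $\mathbb R^d$ with
$$\sup|H-\mathrm{id}|<\delta,\qquad\|H_*Y-Z\|_{C^r(K)}<\delta .$$
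For fixed $H$, the operator $H_*$ is bounded from $C^r(H^{-1}K)$ to $C^r(K)$. Composing diffeomorphisms therefore shows that $\operatorname{cl}\operatorname{cl}\mathcal G=\operatorname{cl}\mathcal G$. In particular, $\operatorname{cl}\mathcal G$ is closed under $C^\infty$ limits.

A smooth map is *flat* on a set if it vanishes there together with all its derivatives.

**Lemma 2 (averaging).** *Fix $i\in\{1,2\}$. Let $Z$ be a smooth field with $Z\tau_i=\omega_i$. Let $F(z,\theta)$ be smooth, vertical, $2\pi$-periodic in $\theta$, and flat on $\{\omega_i=0\}$. Put $Y_N(z)=Z(z)+F(z,N\tau_i)$. Then $Z+\bar F\in\operatorname{cl}\{Y_N:N>0\}$.*

*Proof.* Fix $K$ and $r$. If $H$ moves points by less than $1$, then $H_*Y_N$ near $K$ depends only on $Y_N$ within distance $2$ of $K$. After multiplying $F$ by a cutoff in $z$, we may therefore assume that it has compact support.

Let $\mathcal I$ be the space of smooth, compactly supported maps $\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)\to\mathbb R^d$ that are flat on $\{\omega_i=0\}$. It is closed under differentiation, averaging in $\theta$, multiplication by smooth matrix functions, and division by $\omega_i$.

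Put $\varepsilon=1/N$. For maps $w_j\in\mathcal I$ and fields $Z_j$, to be chosen independently of $\varepsilon$, set
$$\hat H(z,\theta,\varepsilon)=z+\sum_{j=1}^{r+1}\varepsilon^jw_j(z,\theta),\qquad H(z)=\hat H(z,\tau_i/\varepsilon,\varepsilon),\qquad Z^\varepsilon=\sum_{j=0}^{r}\varepsilon^jZ_j .$$
Since $Y_N\tau_i=\omega_i$, we have $DH\,Y_N-Z^\varepsilon\circ H=Q(z,\tau_i/\varepsilon,\varepsilon)$, where
$$Q(z,\theta,\varepsilon)=Z+F+\sum_{j=1}^{r+1}\Big(\varepsilon^{j-1}\omega_i\,\partial_\theta w_j+\varepsilon^jD_zw_j\,(Z+F)\Big)-Z^\varepsilon\circ\hat H .$$
For $0\le j\le r$, the Taylor coefficient of $\varepsilon^j$ in $Q$ has the form
$$\omega_i\,\partial_\theta w_{j+1}+S_j-Z_j .$$
Here $S_0=Z+F$. For $j\ge1$, $S_j$ is $D_zw_j\,(Z+F)$ plus a linear combination of terms $D^lZ_k[w_{j_1},\dots,w_{j_l}]$ with $l\ge1$ and $k+j_1+\dots+j_l=j$. Thus $S_j$ depends only on $Z_0,\dots,Z_{j-1}$ and $w_1,\dots,w_j$, and it belongs to $\mathcal I$ for $j\geq1$.

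Define inductively
$$Z_j=\bar S_j,\qquad w_{j+1}(z,\theta)=\frac1{\omega_i}\int_0^\theta\big(\bar S_j(z)-S_j(z,\theta')\big)\,d\theta' .$$
The integrand has mean zero and lies in $\mathcal I$; for $j=0$ it is $\bar F-F$. Hence $w_{j+1}\in\mathcal I$. Also $Z_0=Z+\bar F$, the fields $Z_1,\dots,Z_r$ have compact support, and $w_1$ is vertical.

All the Taylor coefficients above now vanish. So $Q=\varepsilon^{r+1}Q_1$, where $Q_1$ is smooth in $(z,\theta,\varepsilon)$ and vanishes for $z$ outside a fixed compact set.

It remains to invert $H$. Consider the rescaled map
$$\tilde H(y)=\varepsilon^{-1}H(\varepsilon y)=y+\sum_{j=1}^{r+1}\varepsilon^{j-1}w_j(\varepsilon y,\tau_i(y)).$$
Each of its derivatives of positive order is bounded uniformly in $y$ and $\varepsilon\le1$. Moreover,
$$D\tilde H=\mathrm{Id}+\partial_\theta w_1\otimes d\tau_i+O(\varepsilon).$$
The middle term has square zero because $w_1$ is vertical. So for small $\varepsilon$ the matrix $D\tilde H$ has a uniformly bounded inverse.

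The map $\tilde H$ is then a local diffeomorphism of $\mathbb R^d$ that equals the identity outside a compact set. It is proper, hence a covering, hence a diffeomorphism. By the chain rule, each derivative of positive order of $\tilde H^{-1}$ is uniformly bounded. Every derivative of $\tilde Q(y)=Q_1(\varepsilon y,\tau_i(y),\varepsilon)$ is uniformly bounded as well. Therefore
$$(H_*Y_N-Z^\varepsilon)(z)=\varepsilon^{r+1}\,\tilde Q\big(\tilde H^{-1}(z/\varepsilon)\big)$$
has $C^r$ norm $O(\varepsilon)$. Finally, $\|Z^\varepsilon-Z_0\|_{C^r}$ and $\sup|H-\mathrm{id}|$ are $O(\varepsilon)$. ∎

**Lemma 3 (sampling).** *The means $\bar G$ of forcings are $C^\infty$-dense among smooth vertical fields.*

*Proof.* Polynomials are $C^\infty$-dense. Each monomial in $z$ is a derivative of $e^{b\cdot z}$ with respect to $b$ at $b=0$, and hence a limit of finite differences. So it suffices to approximate a sum $\sum_{k=1}^Je^{b^k\cdot z}a^k$ with vertical vectors $a^k$.

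Let $\theta_k=2\pi k/J$ for $1\le k\le J$. The numbers $\cos(\theta_k-1)$ are distinct because $\pi$ is irrational. For each nonzero $t\in\mathbb Q^J$, the analytic function $\zeta\mapsto\sum_kt_ke^{\zeta\cos(\theta_k-1)}$ is therefore not identically zero, and has countably many zeros. We can thus choose $\zeta$ so that the numbers $\rho(\theta_k)$ are linearly independent over $\mathbb Q$.

Take $c$ larger than the absolute values of all entries of the $a^k$ and $b^k$. Apply Kronecker's theorem to each component separately. This gives $\alpha_j,\beta_j$ for which $a(\theta_k)$ and $b(\theta_k)$ are as close as we wish to $a^k$ and $b^k$, for all $k$.

Now let $\kappa\to\infty$, choosing $\mu$ so that the measure $\mu e^{\kappa\cos J\theta}\,d\theta/2\pi$ on the circle has mass $J$. These measures converge weakly to the sum of unit masses at the $\theta_k$. Hence $\bar G\to\sum_ke^{b(\theta_k)\cdot z}a(\theta_k)$ in $C^\infty$. ∎

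**Lemma 4.** *Let $Y_0$ be a base field, and let $U$ be a smooth vertical field with compact support in $\{\omega\ne0\}$. Then $Y_0+U\in\operatorname{cl}\mathcal F$.*

*Proof.* Write $\chi_i=\chi(\omega_i^2)$, which is flat on $\{\omega_i=0\}$. Letting $\nu\to0$ in (2) gives
$$Y_0+\chi_1G(z,N_1\tau_1)+\chi_2G(z,N_2\tau_2)\in\operatorname{cl}\mathcal F .$$
Apply Lemma 2 with $i=1$, keeping $N_2$ fixed and including the last term in $Z$. This gives $Y_0+\chi_1\bar G+\chi_2G(z,N_2\tau_2)\in\operatorname{cl}\mathcal F$ for every $N_2$. A second application, with $i=2$, gives
$$Y_0+(\chi_1+\chi_2)\bar G\in\operatorname{cl}\mathcal F .$$
The field $U/(\chi_1+\chi_2)$, extended by zero, is smooth and vertical. By Lemma 3 we may let $\bar G$ converge to it. ∎

#### Preparing the target

Call a smooth field $V$ on $\mathbb R^n$ *standard* on a closed ball $B$ if it has finitely many zeros $o_1,\dots,o_L$ in $B$, all interior, and near each of them
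$$V(x)=\Lambda_k(x-o_k).$$
Here $\Lambda_k$ must be block diagonal, with blocks of the form $(s)$ or $\begin{pmatrix}s&-t\\t&s\end{pmatrix}$ with $s\ne0$.

**Lemma 5.** *Let $X,r,V,\delta$ be as in Theorem 2. There are a closed ball $B\supset X$, a smooth field $V'$ with $\|V'-V\|_{C^r(X)}<\delta$, and a smooth diffeomorphism $\xi$ supported in the interior of $B$, such that $\sup|\xi-\mathrm{id}|<\delta$ and $\xi_*V'$ is standard on $B$.*

*Proof.* Approximate $V$ by a smooth field on $\mathbb R^n$. By Sard's theorem, adding a suitable small constant makes all its zeros nondegenerate. They are then isolated, so we can choose $B$ with no zero on its boundary.

A resonance or a repeated eigenvalue confines a matrix to one of countably many proper algebraic sets. Near each zero $o_k\in B$, add a small linear function of $x-o_k$ times a fixed cutoff, so that the Jacobian at $o_k$ avoids these sets. By nondegeneracy this creates no new zeros. Call the result $V'$. Its eigenvalues at $o_k$ have nonzero real parts, since otherwise $\lambda=2\lambda+\bar\lambda$ would be a resonance.

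Sternberg's theorem and a linear change of variables give a germ of diffeomorphism fixing $o_k$ that puts $V'$ in the required form. Reflecting one coordinate preserves that form, so we may take the germ to preserve orientation.

Such a germ is joined to the identity by a smooth path of germs fixing $o_k$: rescale it to its linear part, then follow a path in $GL^+(n)$. Cut off the time-dependent field that generates this path. Its time-one map has the given germ and is supported in an arbitrarily small ball about $o_k$. Let $\xi$ be the composition of these maps. ∎

**Lemma 6 (two clocks).** *Let $V$ be standard on $B$. There is a smooth map $h=(h_1,h_2):\mathbb R^n\to\mathbb R^2$ such that $Vh\ne0$ on $B\setminus\{o_1,\dots,o_L\}$ and, near each $o_k$,*
$$h_1(x)=2\pi k+\sum_j(\Lambda_k)_{jj}(x_j-o_{kj})^2,\qquad h_2(x)=0.\tag{3}$$

*Proof.* Let $h_0$ be any smooth function given near each $o_k$ by the formula for $h_1$ in (3). There,
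$$Vh_0=2\sum_j(\Lambda_k)_{jj}^2(x_j-o_{kj})^2,$$
which is positive except at $o_k$. Hence $K_0=\{x\in B:Vh_0(x)=0,\ V(x)\ne0\}$ is compact. Take a cutoff $\varphi$ with compact support in $\{V\ne0\}$ that equals $1$ on an open set $O\supset K_0$. Put $h_1=h_0+\varphi p$, where $p$ is a polynomial of degree at most $n+1$.

For $x\in O$, the linear map $p\mapsto(Vp,\dots,V^{n+1}p)(x)$ is onto $\mathbb R^{n+1}$. Indeed, let $l$ be affine with $l(x)=0$ and $Vl(x)=1$. Then $V^i(l^j)(x)$ equals $0$ for $i<j$ and $j!$ for $i=j$.

It follows that the pairs $(x,p)$ with $x\in O$ and
$$Vh_1(x)=\dots=V^{n+1}h_1(x)=0\tag{4}$$
form a submanifold of codimension $n+1$. Its dimension is less than that of the space of polynomials, so its projection to that space has measure zero. Choose a small $p$ outside the projection. Then (4) holds at no point of $O$.

The set $K_1=\{x\in B:Vh_1(x)=0,\ V(x)\ne0\}$ is compact, for the same reason as $K_0$. For small $p$ it lies in $O$, because $Vh_0$ has no zero on the compact set $(B\cap\operatorname{supp}\varphi)\setminus O$.

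Fix $x\in K_1$. Choose flow-box coordinates $(s,y)$ centred at $x$, so that $V=\partial_s$. Since (4) fails at $x$, we have $Vh_1(s_0,0)\ne0$ for some small $s_0>0$. So there is $\varepsilon\in(0,s_0)$ such that the set $\{|s-s_0|\le\varepsilon,\ |y|\le\varepsilon\}$ lies in the box and misses $K_1$.

Define $u_x=\phi_1(s)\phi_2(y)$, with compact support in the box, as follows. The factor $\phi_2\ge0$ is supported in $\{|y|<\varepsilon\}$ and is positive at $0$. The factor $\phi_1$ has $\phi_1'(0)>0$ and decreases only where $|s-s_0|<\varepsilon$. Then $Vu_x\ge0$ on $K_1$ and $Vu_x(x)>0$.

By compactness, a finite sum $h_2$ of these functions satisfies $Vh_2>0$ on $K_1$. It vanishes near every $o_k$, since its support is a compact subset of $\{V\neq0\}$. ∎

#### Completion of the proof

We may assume that $X=B$ is a ball on which $V$ is standard. Indeed, suppose that $\iota$ and $W$ work for the field $\xi_*V'$ of Lemma 5, with a sufficiently small tolerance. Then $\iota\circ\xi$ and $(\xi^{-1})_*W$, restricted to $X$, work for $V$ with tolerance $2\delta$. After multiplying by a cutoff equal to $1$ near $B$, we may also assume that $V$ has compact support.

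*Step 1: a model field.* Take $h$ from Lemma 6 and fix $\lambda>r\operatorname{Lip}(V)$. Define $Y^*$ on $\mathbb R^d$ by
$$\dot x=V(x),\qquad\dot\tau=\omega,\qquad\dot\omega=-2\lambda\omega-\lambda^2\tau+(V^2h+2\lambda Vh+\lambda^2h)(x).$$
In the global coordinates $x$, $u=\tau-h(x)$, $v=\omega-Vh(x)$, this reads
$$\dot x=V(x),\qquad\dot u=v,\qquad\dot v=-2\lambda v-\lambda^2u.\tag{5}$$
All eigenvalues of the linear system for $(u,v)$ equal $-\lambda$.

Let $M=\{(x,h(x),Vh(x)):x\in B\}$. By Lemma 6, $M$ meets $\{\omega=0\}$ only at the points $\hat o_k=(o_k,(2\pi k,0),0)$. Near $o_k$, formula (3) gives $h_2=0$ and
$$V^2h_1+2\lambda Vh_1+\lambda^2h_1=2\pi k\lambda^2+\sum_j(\Lambda_k)_{jj}\big(2(\Lambda_k)_{jj}+\lambda\big)^2(x_j-o_{kj})^2 .$$
The matrix $\Lambda_k$ is tridiagonal. So on a ball $O_k$ of radius less than $1$ about $\hat o_k$, the field $Y^*$ has the form (1), with each $g_\bullet$ replaced by a constant $g_\bullet^{(k)}$.

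Fix a cutoff $\psi$ supported in $\bigcup_kO_k$ and equal to $1$ near each $\hat o_k$. The open set $\{\omega\ne0\}\cup\operatorname{int}\{\psi=1\}$ contains $M$. Fix a cutoff $\varphi$ with compact support in this open set and equal to $1$ on a compact neighbourhood $K$ of $M$.

*Step 2: matching the model near the rest points.* We claim that $\|\psi(Y_0-Y^*)\|_{C^r}$ can be made arbitrarily small by the choice of a base field $Y_0$ with the given $\lambda$. If $V$ has no zeros in $B$, then $\psi=0$ and there is nothing to prove.

Since $e$ is transcendental, the numbers $e^1,\dots,e^L$ are linearly independent over $\mathbb Q$. Take $c_0>\max|g_\bullet^{(k)}|$. By Kronecker's theorem, choose each $\gamma_\bullet$ so that $c_0\cos(\gamma_\bullet e^k)$ is as close as we wish to $g_\bullet^{(k)}$ for all $k$.

Next put $\mu_0=1/\int_0^{2\pi}e^{-\kappa_0\cos t}\,dt$, which is at most $1/(2\pi)$ by Jensen's inequality. Then
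$$\log\sigma(s)=k+\mu_0\int_{2\pi k}^se^{-\kappa_0\cos t}\,dt .$$
On $|s-2\pi k|\le1$, this tends to $k$ with all derivatives as $\kappa_0\to\infty$. Thus $g_\bullet\to c_0\cos(\gamma_\bullet e^k)$ in $C^r(O_k)$, which proves the claim.

*Step 3: matching the model elsewhere.* The field
$$U=\varphi\,(1-\psi)\,(Y^*-Y_0)$$
is vertical and has compact support in $\{\omega\ne0\}$. By Lemma 4, $Y_0+U\in\operatorname{cl}\mathcal F$. Where $\varphi=1$ we have
$$Y_0+U-Y^*=\psi\,(Y_0-Y^*).$$
Shrink $K$ once so that $\varphi=1$ near $K$. By Step 2, there are $Y\in\mathcal F$ and a diffeomorphism $H$ for which both $\|H_*Y-Y^*\|_{C^r(K)}$ and $\sup|H-\mathrm{id}|$ are as small as we wish. The set $K$ and the field $Y^*$ do not depend on these tolerances.

*Step 4: the invariant manifold.* Fix a cutoff $\varphi_1$ supported in $K$ and equal to $1$ near $M$. Put
$$Y'=Y^*+\varphi_1\,(H_*Y-Y^*).$$
In the coordinates $(x,u,v)$, both $V$ and $Y'-Y^*$ vanish when $x$ lies outside a compact subset of a large open cube. Identifying opposite faces of the cube turns $Y^*$ and $Y'$ into fields on $\mathbb T^n\times\mathbb R^4$.

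By (5), the persistence theorem applies to $Y^*$ and $\mathbb T^n\times\{0\}$, with $\alpha=\operatorname{Lip}(V)$ and any $\beta\in(r\alpha,\lambda)$. Restrict the resulting section to $B$ and return to the coordinates $z$. We obtain a $C^r$ embedding $\iota_0:B\to\mathbb R^d$, with first $n$ coordinates equal to $x$, that carries a $C^r$ field $W$ to $Y'$.

If the tolerances in Step 3 are small enough, then $\|W-V\|_{C^r(B)}<\delta$, the set $\iota_0(B)$ lies where $\varphi_1=1$, and $\sup|H-\mathrm{id}|<\delta$. In particular $Y'=H_*Y$ on $\iota_0(B)$. Hence $\iota=H^{-1}\circ\iota_0$ carries $W$ to $Y$ and satisfies (iii). By Lemma 1, $Y$ is an instance of $P^{(n)}$. ∎

### A.2. Proof of Theorem 3

Let $u_1,\dots,u_q$ exhibit $Y$ as an instance of $P$. Choose a constant $v_0>\max_i\sup_\Omega|u_i|$ and put $v_i=u_i+v_0$, which is positive on $\Omega$. Substitute $u_i=v_i-v_0$ in $P$ and expand without collecting terms. This writes the derivatives $Yv_0=0,Yv_1,\dots,Yv_q$ using at most $2^\ell S$ monomials in total, each with coefficient $\pm1$ and degree at most $\ell$.

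Make $\ell$ copies of each variable, all representing the same function and having the same equation. In each monomial, use the $t$-th copy for the $t$-th factor. No variable now occurs twice in a monomial. After renumbering, we have $\ell(q+1)$ positive functions $v_i$ satisfying
$$Y\log v_i=\sum_{k:\ i(k)=i}s_k\,y_k .$$
Here $k$ ranges over at most $\ell2^\ell S$ terms, $i(k)$ is the equation in which term $k$ occurs, and $s_k=\pm1$. The function $y_k$ is the corresponding monomial divided by $v_{i(k)}$.

Append to the list of the $y_k$ every function $v_i$ and the constant $1$, each with $s_k=0$ and arbitrary $i(k)$. Call the full list $y_1,\dots,y_{m-1}$. Then
$$m\le\ell2^\ell S+\ell(q+1)+2\le\ell\,2^{\ell+2}S .$$
Order the list so that $y_j=z_j+v_0$ for $j\le n$, $y_{n+1}=v_0$ and $y_{n+2}=1$.

Each entry has the form $y_l=\prod_iv_i^{B_{li}}$ with $B_{li}\in\{-1,0,1\}$. Therefore
$$Y\log y_l=\sum_{k<m}A_{lk}\,y_k,\qquad\text{where }A_{lk}=s_kB_{l,i(k)}\in\{-1,0,1\}.$$
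Complete $A$ with a zero $m$-th row and column. It was obtained by formal operations on $P$, so it does not depend on $Y$ or $\Omega$.

Put
$$\Sigma=\sum_{k<m}y_k,\qquad F_\eta=\frac{(y_1,\dots,y_{m-1},\eta)}{\eta+\Sigma}.$$
Property (ii) follows from the ordering. Every coordinate $z_j$, $j\le d$, is recovered from $F_\eta(z)$ by a formula of the same kind. So $F_\eta$ has a smooth left inverse and is an embedding.

The functions $\log(p_l/p_m)$, $l<m$, form a global chart on $\operatorname{relint}\Delta^m$. In this chart $F_\eta$ has components $\log y_l-\log\eta$. At $p=F_\eta(z)$, the field $\eta R_A$ has components
$$\eta\big((Ap)_l-(Ap)_m\big)=\frac{\eta}{\eta+\Sigma}\sum_{k<m}A_{lk}y_k=\frac{\eta}{\eta+\Sigma}\,Y\log y_l .$$
This is (i). ∎

### A.3. Proof of Proposition 1

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Their dimension does not increase under semialgebraic maps. It is preserved by taking closures and by maps with finite fibres.

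(a) The set of interior rest points of RD is
$$E=\{p\in\operatorname{relint}\Delta^m:(Ap)_1=\dots=(Ap)_m\}.$$
It is relatively open in an affine space, of dimension $k$ say. For $p\in E$, let $\mathcal J(p)$ be the derivative of $R_A$ on the $(m-1)$-dimensional tangent space of the simplex. It annihilates the tangent space of $E$.

Take $V(x)=\operatorname{diag}(\mu)x$ with $\mu_1<\dots<\mu_n<0$. Every sufficiently $C^1$-close field $W$ has an interior zero $x^*$ whose eigenvalues $\mu_i'$ are distinct, negative and close to the $\mu_i$. If $f$ carries $W$ to $\eta R_A$, then $p=f(x^*)\in E$. Differentiating the conjugacy of flows at $x^*$ gives
$$Df(x^*)\,e^{tDW(x^*)}=e^{t\eta\mathcal J(p)}\,Df(x^*).$$
Since $Df(x^*)$ is injective, each $\mu_i'$ is an eigenvalue of $\eta\mathcal J(p)$. Thus $m-1\ge k+n$. As $\mathcal J$ is bounded and $\mu$ is arbitrary, $\eta$ cannot stay bounded.

The semialgebraic set
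$$\{(p,\eta,\mu')\in E\times(0,\infty)\times\mathbb R^n:\ \det(\eta\mathcal J(p)-\mu_i'\,\mathrm{Id})=0\text{ for all }i\}$$
has finite fibres over $(p,\eta)$, so its dimension is at most $k+1$. We have just shown that the closure of its projection to $\mathbb R^n$ has nonempty interior. Hence $k+1\ge n$, and so $m\ge2n$.

(b) Let $\Gamma(p,\eta)\in\mathbb R^{(r+2)n}$ list the derivatives of orders $0,\dots,r+1$ of the curve $t\mapsto\Pi'(\Theta_A^{\eta t}(p))$ at $t=0$. This is a rational map on the $m$-dimensional set $\operatorname{relint}\Delta^m\times(0,\infty)$.

Take any polynomial curve $\gamma$ with $|\gamma(0)|<1$ and $\gamma'(0)\ne0$. For small $t$ it is an orbit of some smooth field $V$. Let $W,f,\eta$ approximate $V$, with $\Pi'\circ f=\mathrm{id}$. Then $\Gamma(f(\gamma(0)),\eta)$ lists the derivatives at $t=0$ of the orbit of $W$ through $\gamma(0)$.

These derivatives depend continuously on $W$ in the $C^r$ norm, so they converge to those of $\gamma$ as $\delta\to0$. The closure of the image of $\Gamma$ therefore contains a nonempty open subset of $\mathbb R^{(r+2)n}$. Hence $m\ge(r+2)n$. ∎
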